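# Cycles or a Fixed Kernel: An Arrow Theorem for Relative Similarity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

*Relative similarity testing* asks which of two distributions is closer to an anchor. The *anchor-based maximum discrepancy* (AMD) of Zhou et al. answers by learning a kernel and a direction together, so different pairs are judged by different kernels. We ask when such answers are consistent with a ranking. For a class of rules that contains AMD, majority voting over kernels and a variance-normalized criterion, we prove a dichotomy. Either the rule places three distributions in a cycle, or it gives exactly the answers of one fixed kernel. The dichotomy is stable. On mixtures of $k$ distributions, a rule whose three-cycles have multiplicative margin at most $\rho$ agrees with a fixed kernel up to a factor $\rho^{O(\log k)}$, and the order $\log k$ is optimal even for AMD. For Gaussian kernels, AMD is free of cycles if and only if at most two bandwidths are available. Finally, the largest margin of AMD over all kernel families is exactly the square root of the golden ratio.

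## 1 Introduction

Choosing among generative models means deciding which model distribution is closest to the data. A relative similarity test makes this decision for two candidates $\mathbb P,\mathbb Q$ and an anchor $\mathbb U$, usually by comparing two values of the *maximum mean discrepancy* (MMD) [1, 2]. With a fixed kernel, every candidate has one distance to the anchor, and the pairwise answers fit into a ranking [3].

Learned kernels often detect differences that a preset kernel misses [4, 5]. Zhou et al. [6] point out that learning the kernel after fixing the alternative hypothesis biases a relative test toward that alternative. Their AMD test instead selects the kernel with the largest absolute gap between the two squared MMDs, and takes the sign of the gap as the hypothesis. They leave the comparison of more than two candidates to future work.

**Meaning of the Learned Direction.** AMD treats $\mathbb P$ and $\mathbb Q$ symmetrically, but it no longer assigns a distance to either. It could therefore declare $\mathbb P_1$ closer than $\mathbb P_2$, $\mathbb P_2$ closer than $\mathbb P_3$, and $\mathbb P_3$ closer than $\mathbb P_1$. Section 5.2 gives an example on three points. One might hope to remove such cycles by choosing a better kernel family or a better selection criterion. This leads to our question: *which ways of learning the kernel and the direction together produce a ranking?*

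**Challenge for Existing Impossibility Theorems.** Kernels can be viewed as voters, which suggests Arrow's theorem [7]. That theorem lets the voters' preferences vary freely, and domain restrictions can escape it [8]. Here the kernel family is given, every preference is quadratic, and the rule may use the sizes of the gaps. An answer has to come from the geometry of MMD.

**Our Solution.** The gap between two squared MMDs is bilinear in $\mathbb U-(\mathbb P+\mathbb Q)/2$ and $\mathbb P-\mathbb Q$. Hence the learned direction ignores the lengths of these two vectors. We study the rules that have this invariance and satisfy two regularity conditions.

- In Section 3, we prove that such a rule has a three-cycle unless it coincides with a fixed kernel.
- In Section 4, we prove that a rule far from every fixed kernel has a three-cycle with a large margin, and we find the optimal order of the dependence on dimension.
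- In Section 5, we classify the Gaussian and Laplace families for which AMD has cycles, and we determine its worst margin exactly.

The proof of the dichotomy is related to classical characterizations of quadratic structure [9–11]. To our knowledge, neither the dichotomy for learned kernels nor the quantitative results have appeared before. Proofs are in Appendix A, and Appendix B discusses earlier work and the techniques we borrow.

## 2 Preliminaries

**Maximum Mean Discrepancy.** Let $\mathcal K$ be a nonempty, uniformly bounded family of measurable characteristic kernels on a Borel set $\mathcal X\subseteq\mathbb R^d$. For finite signed measures $x,y$ of total mass zero, write
$$
\langle x,y\rangle_\kappa=\iint\kappa\,dx\,dy,\qquad \|x\|_\kappa^2=\langle x,x\rangle_\kappa,\qquad \|x\|_{\mathcal K}=\sup_{\kappa\in\mathcal K}\|x\|_\kappa .
$$
These define norms, and $\mathrm{MMD}(\mathbb U,\mathbb P;\kappa)=\|\mathbb P-\mathbb U\|_\kappa$. We call $\mathcal K$ *equicontinuous* if $\|\delta_\xi-\delta_{\xi'}\|_{\mathcal K}\to0$ as $\xi'\to\xi$, for every $\xi\in\mathcal X$.

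**Relative Similarity Testing with AMD.** Put $a=\mathbb U-(\mathbb P+\mathbb Q)/2$ and $b=\mathbb P-\mathbb Q$. The AMD of [6] is $\sup_\kappa|d^\kappa|$, where
$$
d^\kappa(\mathbb U,\mathbb P,\mathbb Q)=\langle a,b\rangle_\kappa=\tfrac12\left(\|\mathbb Q-\mathbb U\|_\kappa^2-\|\mathbb P-\mathbb U\|_\kappa^2\right).
$$
Phase I of the test estimates the direction
$$
F_{\rm AMD}(a,b)=\operatorname{sgn}\Big(\sup_{\kappa\in\mathcal K}\langle a,b\rangle_\kappa+\inf_{\kappa\in\mathcal K}\langle a,b\rangle_\kappa\Big).
$$
The value $1$ means that $\mathbb P$ is closer, $-1$ means that $\mathbb Q$ is closer, and $0$ is a tie. Phase II tests this direction with the selected kernel on fresh samples.

**Two Settings.** Differences of distributions lie in a vector space $V$, and we consider two choices.

- In the *mixture setting*, the candidates are the mixtures of $k\ge3$ linearly independent distributions, such as $k$ point masses. The anchor is one fixed mixture with positive weights, and a rule may depend on it. The space $V$ has dimension $k-1$.
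- In the *unrestricted setting*, the candidates and the anchor range over all distributions on $\mathcal X$. The space $V$ consists of all finite signed measures of mass zero.

In both settings, any $x_1,\dots,x_n\in V$ have the form $\mathbb P_i-\mathbb U$ after a common positive rescaling. In the second setting, take $\mathbb U$ proportional to $\sum_i|x_i|$.

## 3 The Direction Rules of Relative Similarity Testing

We first isolate the properties of AMD that matter (Section 3.1), and then characterize the rules that have no cycles (Section 3.2).

### 3.1 Direction Rules

**Definition 1.** A *direction rule* is a map $F:V\times V\to\{-1,0,1\}$ such that:

- **(A1)** $F(sa,tb)=\operatorname{sgn}(st)F(a,b)$ for all real $s,t$;
- **(A2)** the set $\{F=1\}$ is open with respect to $\|\cdot\|_{\mathcal K}$;
- **(A3)** if $F(a,b)\ge0$, $b\ne0$ and $s>0$, then $F(a+sb,b)=1$.

Condition (A1) holds whenever the rule looks only at the gaps $d^\kappa$, is indifferent to their common unit, and treats the candidates symmetrically. Condition (A2) says that strict answers survive small perturbations. Condition (A3) says that a shift in the direction $\mathbb P-\mathbb Q$ breaks ties in favor of $\mathbb P$.

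**Lemma 2.** *The following are direction rules:*

1. *$F_{\rm AMD}$, for every $\mathcal K$;*
2. *for finite $\mathcal K$, the sign of the median gap, which is majority voting when $|\mathcal K|$ is odd;*
3. *for finite $\mathcal K$ in the mixture setting, either rule applied to $d^\kappa/\sigma_\kappa(b)$, with $F(a,0)=0$. Here $\sigma_\kappa(b)^2$ is the variance under $\mathbb U$ of the witness function $\int\kappa(\cdot,\xi)\,db(\xi)$.*

The third example is the signal-to-noise criterion when the candidates are known and only the anchor is sampled.

For $x=\mathbb P-\mathbb U$ and $y=\mathbb Q-\mathbb U$, condition (A1) gives $F(a,b)=F(x+y,y-x)$. We write $x\prec y$, $x\sim y$ or $x\preceq y$ when this value is $1$, $0$ or nonnegative, respectively. Thus $x\prec y$ means that $\mathbb P$ is declared closer. A *three-cycle* is a triple with $x_1\prec x_2\prec x_3\prec x_1$.

### 3.2 Either a Cycle or a Fixed Kernel

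**Theorem 3.** *Let $F$ be a direction rule. In the unrestricted setting, assume that $\mathcal K$ is equicontinuous. Exactly one of the following holds:*

- *$F$ has a three-cycle;*
- *there is a bounded characteristic kernel $\kappa_0$ with $F(a,b)=\operatorname{sgn}\langle a,b\rangle_{\kappa_0}$ for all $a,b\in V$.*

The kernel $\kappa_0$ need not belong to $\mathcal K$. For example, AMD over two kernels is the rule of their average. In the mixture setting, $\kappa_0$ may depend on the anchor, but it never depends on the candidates. So if a direction rule produces a ranking, all of its population answers could have been obtained without adapting the kernel to the pair.

## 4 Quantitative Comparison with Fixed-Kernel Testing

Theorem 3 leaves open whether a rule could differ greatly from every fixed kernel while cycling only among nearly tied candidates. We introduce one parameter for each effect.

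**Definition 4.** The *cycle margin* $\rho(F)$ is the supremum of $\lambda\ge1$ for which some nonzero $x_1,x_2,x_3\in V$ satisfy
$$
\lambda x_1\preceq x_2,\qquad\lambda x_2\preceq x_3,\qquad\lambda x_3\preceq x_1. \tag{1}
$$
The *fixed-kernel distortion* $\Delta(F)$ is the infimum of $D\ge1$ for which some bounded characteristic kernel $\kappa_0$ satisfies
$$
x\preceq y\quad\Longrightarrow\quad\|x\|_{\kappa_0}\le D\|y\|_{\kappa_0}. \tag{2}
$$

In Eqn. (1), each candidate does at least as well as the next even after a fraction $1-1/\lambda$ of the latter is replaced by the anchor. In Eqn. (2), the rule agrees with $\kappa_0$ whenever the two MMDs differ by a factor greater than $D$.

**Theorem 5.** *In the mixture setting, every direction rule satisfies*
$$
\rho(F)\le\Delta(F)\le\rho(F)^{38\log_2k}.
$$

In particular, a distortion of $k^c$ forces a cycle margin of at least $2^{c/38}$, independently of $k$. The logarithm is necessary, even when the margin is arbitrarily close to $1$.

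**Theorem 6.** *For every $k\ge10$ and $0<\theta<1/2$, there is a kernel family on $k$ points for which*
$$
1<\rho(F_{\rm AMD})\le4^\theta\qquad\text{and}\qquad\Delta(F_{\rm AMD})\ge(k/9)^\theta\ge\rho(F_{\rm AMD})^{\frac12\log_2(k/9)}.
$$

The largest possible ratio $\log\Delta/\log\rho$ therefore has order $\log k$. For translation-invariant kernels, the number of kernels can replace the dimension of $V$.

**Theorem 7.** *In the unrestricted setting on $\mathbb R^d$, let $\mathcal K$ consist of $n$ translation-invariant kernels that vanish at infinity. Let $F$ be a direction rule with $\rho(F)<\infty$ that depends only on the $n$ gaps and equals $1$ when all of them are positive. Then some convex combination $\kappa_0$ of the kernels satisfies Eqn. (2) with*
$$
D=\rho(F)^{6+18\lceil\log_2n\rceil}.
$$

## 5 Case Studies for the AMD Test

### 5.1 Gaussian and Laplace Kernels

Fix $r\in\{1,2\}$. For a nonempty set $S\subseteq(0,\infty)$, let $\mathcal K_S$ consist of the kernels $\kappa_u(\xi,\xi')=\exp(-u|\xi-\xi'|^r)$ with $u\in S$. We consider these families in the unrestricted setting on $\mathbb R^d$.

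**Theorem 8.** *AMD over $\mathcal K_S$ has no three-cycle if and only if $|S|\le2$. Moreover, if $|S|\ge n$, then every tournament on $n$ vertices is the pattern of AMD directions among some $n$ candidates with a common anchor.*

Narrowing the bandwidth to a short interval therefore never removes all cycles. Their margins, however, obey a universal bound.

**Theorem 9.** *Let $\gamma=(1+\sqrt5)/2$. For every kernel family, in either setting, $\rho(F_{\rm AMD})\le\sqrt\gamma$. Equality holds for $\mathcal K_{(0,\infty)}$.*

Since $1-\gamma^{-1/2}\approx0.214$, a free Gaussian bandwidth admits three models, each of which beats the next even after 21% of the latter's samples are replaced by real data. No kernel family admits 22%.

### 5.2 Deep Kernels and Significant Cycles

On three points, let
$$
\mathbb U=\tfrac19(3,3,3),\quad\mathbb P_1=\tfrac19(6,2,1),\quad\mathbb P_2=\tfrac19(1,6,2),\quad\mathbb P_3=\tfrac19(2,1,6).
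$$
The deep kernels of [4, 6] have unit diagonal and entries $\kappa_{ij}\in[0,1]$. Direct expansion gives
$$
81\,d^\kappa(\mathbb U,\mathbb P_1,\mathbb P_2)=8\kappa_{13}-3\kappa_{12}-5\kappa_{23}.
$$
Suppose the scalar parameters of the kernel are free, and the network can merge any two of the points while separating the third. Then the supremum of this expression is $8$. Its infimum is at least $-6$, because Cauchy–Schwarz in feature space gives
$$
3\kappa_{12}+5\kappa_{23}\le\sqrt{34+30\kappa_{13}}\le6+8\kappa_{13}.
$$
So AMD prefers $\mathbb P_1$ to $\mathbb P_2$. Cyclically relabeling the points shows that it also prefers $\mathbb P_2$ to $\mathbb P_3$, and $\mathbb P_3$ to $\mathbb P_1$.

The significance test in Phase II does not filter out such cycles. Write $\widehat d^\kappa$ for the $U$-statistic of [6] with sample size $m$.

**Lemma 10.** *Suppose that $F_{\rm AMD}(a,b)=1$ and $\sup_\kappa|\widehat d^\kappa-d^\kappa|=o_P(1)$. Let Phase I maximize $|\widehat d^\kappa|$ up to $o_P(1)$ and return the sign at the selected kernel. With any fixed number of bootstrap draws, the test declares $\mathbb P$ significantly closer with probability tending to $1$.*

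Uniform convergence is automatic on a finite domain, so all three comparisons above become significant together. This is compatible with the type-I error statement in [6], which concerns the selected kernel: the three tests select different kernels.

## 6 Conclusion

A direction rule produces a ranking only when it reproduces a fixed kernel. Its cycle margin controls its departure from a fixed kernel, with an exponent of optimal order. To rank several models, one can learn a single kernel from the anchor or from the whole list. One can also give up (A1) and learn one kernel per candidate, ranking by $\|\mathbb P-\mathbb U\|_{\mathcal K}$.

## 7 Limitation Statement

The results concern population directions and their large-sample consequences. They do not measure how often cycles occur among real models, and they do not dispute the power gains of kernel learning. Condition (A1) generally excludes soft-max pooling at a fixed temperature and normalization by the full three-sample variance. The numerical constants in Theorems 5–7 are not optimized, and we do not prove that the order $\log n$ in Theorem 7 is necessary.

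# Appendix

## A Detailed Proofs for Our Theoretical Results

### A.1 Detailed Proofs of Lemma 2

*Proof.* The sum of the supremum and the infimum is an odd, homogeneous function of the gaps, and it is continuous in the supremum norm. The same holds for the median. This gives (A1) and (A2) in the first two cases.

Replacing $a$ by $a+sb$ adds $s\|b\|_\kappa^2>0$ to each gap, which proves (A3) for finite families. For AMD over an arbitrary family, suppose $F_{\rm AMD}(a,b)\ge0$ and let $M=\sup_\kappa\langle a,b\rangle_\kappa\ge0$. The infimum cannot decrease, so it suffices to show that the supremum increases strictly.

If $M=0$, all gaps vanish and the claim is clear. If $M>0$, every kernel with gap at least $M/2$ has $\|b\|_\kappa\ge M/(2\|a\|_{\mathcal K})$. All these gaps therefore increase by at least a fixed positive amount.

In the third case, $\sigma_\kappa$ is a seminorm on the finite-dimensional space $V$. If $\sigma_\kappa(b)=0$, the witness $f$ is constant $\mathbb U$-almost surely. Since $b\ll\mathbb U$ has mass zero, we get $\|b\|_\kappa^2=\int f\,db=0$. Thus $\sigma_\kappa$ is a norm.

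The normalized gaps are therefore continuous where $b\ne0$. They are multiplied by $s\operatorname{sgn}t$ under $(a,b)\mapsto(sa,tb)$ for $t\ne0$, and they increase strictly under the shift in (A3). ∎

### A.2 Detailed Proofs of Theorem 3

We start with three consequences of Definition 1.

- **(B1)** Exactly one of $x\prec y$, $x\sim y$ and $y\prec x$ holds. The relation $\prec$ is open and $\preceq$ is closed. All three cases are preserved when $x$ and $y$ are multiplied by the same nonzero scalar.
- **(B2)** For $x\ne0$, we have $sx\prec tx$ if and only if $|s|<|t|$.
- **(B3)** If $x\preceq y$, $x\ne y$ and $0<s<1$, then $x+s(y-x)\prec y$ and $x\prec y+s(y-x)$.

Fact (B1) follows from (A1) and (A2). For (B2), condition (A1) gives $F(0,x)=0$, so $F(x,x)=1$ by (A3). Hence $F((s+t)x,(t-s)x)=\operatorname{sgn}(t^2-s^2)$. The two comparisons in (B3) are $F(x+y+s(y-x),(1\mp s)(y-x))$, and both equal $1$ by (A1) and (A3).

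The next lemma builds a score from the rule. The score need not be continuous or convex.

**Lemma 11.** *Suppose $\rho(F)<\infty$, and put $R=\rho(F)^3$. There are a constant $C_0$ and a lower semicontinuous function $N$ on $V$ such that $N(tx)=|t|N(x)$, $0<N(x)\le C_0\|x\|_{\mathcal K}$ for $x\neq0$, and*
$$
x\preceq y\quad\Longrightarrow\quad N(x)\le RN(y). \tag{3}
$$

*Proof.* Fix $x_0\ne0$ and define $N_0(x)=\min\{t\ge0:x\preceq tx_0\}$. The set is closed. Since $0\prec x_0$, openness and scaling give a constant $C_0$ such that the set contains $C_0\|x\|_{\mathcal K}$. By (B2), it contains $0$ only if $x=0$.

The function $N_0$ is positively homogeneous, and it is lower semicontinuous because $\preceq$ is closed. Minimality and openness give $x\sim N_0(x)x_0$.

Let $0\ne x\preceq y$, so that $y\ne0$. Suppose that $\lambda^3=N_0(x)/N_0(y)\ge1$. The triple
$$
\big(N_0(x)x_0,\ \lambda x,\ \lambda^2y\big)
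$$
satisfies Eqn. (1), the last comparison being $\lambda^3y\sim\lambda^3N_0(y)x_0=N_0(x)x_0$. Hence $\lambda\le\rho(F)$, and $N_0$ satisfies Eqn. (3).

Finally, put $N(x)=\max\{N_0(x),N_0(-x)\}$. It satisfies Eqn. (3) because $x\preceq y$ implies $-x\preceq-y$. ∎

The main step is that each tie generates a linear reflection that nearly preserves $N$.

**Lemma 12.** *Every plane $E\subseteq V$ through the origin has a Euclidean norm $|\cdot|$ with $|z|\le N(z)\le R^3|z|$ on $E$. Consequently, with $L=R^6$, all $x,y\in V$ that are not both zero satisfy*
$$
L^{-1}\le\frac{N(x+y)^2+N(x-y)^2}{2N(x)^2+2N(y)^2}\le L. \tag{4}
$$

*Proof.* The set $B=\{z\in E:N(z)\le1\}$ is closed and contains a neighborhood of $0$. It is bounded, because a positive lower semicontinuous function has a positive minimum on a circle. Choose linear coordinates in which $\int_Bzz^\top dz$ is a multiple of the identity, and let $|\cdot|$ be the corresponding Euclidean norm.

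Let $x,y\in E$ be independent. The sets $\{t\ge0:ty\prec x\}$ and $\{t\ge0:x\prec ty\}$ are disjoint and relatively open. The first contains $0$, and the second contains all large $t$. By connectedness, $x\sim ty$ for some $t>0$.

Put $a=x+ty$ and $b=ty-x$, so that $F(a,b)=0$. Let $J$ be the linear map with $Ja=a$ and $Jb=-b$. It exchanges $x$ and $ty$. For every $z\in E$, the vector $z+Jz$ is a multiple of $a$, and $Jz-z$ is a multiple of $b$. Thus (A1) gives $z\sim Jz$, and Eqn. (3) yields $JB\subseteq RB$.

Since $|\det J|=1$, we have, in the semidefinite order,
$$
J\Big(\int_Bzz^\top dz\Big)J^\top=\int_{JB}zz^\top dz\le\int_{RB}zz^\top dz=R^4\int_Bzz^\top dz .
$$
So $J$ has operator norm at most $R^2$, and $|ty|\le R^2|x|$. Together with $N(x)\le RN(ty)$, this gives
$$
\frac{N(x)}{|x|}\le R^3\frac{N(y)}{|y|}.
$$
The same inequality is trivial for dependent nonzero vectors. Rescaling $|\cdot|$ proves the first claim, and the parallelogram law for $|\cdot|$ gives Eqn. (4). ∎

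**Lemma 13.** *In the mixture setting, every Euclidean norm on $V$ equals $\|\cdot\|_{\kappa_0}$ for a bounded characteristic kernel $\kappa_0$.*

*Proof.* Bounded measurable functions separate signed measures. We can therefore choose such functions $f_1,\dots,f_{k-1}$ whose integrals are coordinates on $V$. Fix $\kappa\in\mathcal K$. For small $\eta>0$, the given squared norm minus $\eta\|\cdot\|_\kappa^2$ has a positive semidefinite matrix $A$ in these coordinates. Take
$$
\kappa_0(\xi,\xi')=\eta\kappa(\xi,\xi')+\sum_{i,j}A_{ij}f_i(\xi)f_j(\xi').\qquad∎
$$

We now prove Theorem 3.

*Proof.* A fixed kernel has no three-cycle. Conversely, suppose that $F$ has none.

We first show that $\preceq$ is transitive. Otherwise, $x\preceq y\preceq z\prec x$ for some $x,y,z$, necessarily with $x\ne y$ and $y\ne z$. Put $x'=x+s(y-x)$ and $z'=z+s(z-y)$. For small $s>0$, fact (B3) and openness give $x'\prec y\prec z'\prec x'$, a contradiction.

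By transitivity and scaling, Eqn. (1) implies $\lambda^3x_1\preceq x_1$. Hence $\rho(F)=1$ by (B2). Lemma 12 now shows that $N$ is a norm satisfying the parallelogram law, so it comes from an inner product $\langle\cdot,\cdot\rangle_N$ [12].

By Eqn. (3), tied vectors have equal scores. If $x\prec y$, then $y\ne0$ and $x\prec(1-s)y$ for small $s>0$, so $N(x)<N(y)$. Therefore $F(a,b)=\operatorname{sgn}\langle a,b\rangle_N$. In the mixture setting, Lemma 13 completes the proof.

In the unrestricted setting, fix $o\in\mathcal X$ and define
$$
\kappa_0(\xi,\xi')=\langle\delta_\xi-\delta_o,\delta_{\xi'}-\delta_o\rangle_N .
$$
This kernel is bounded and continuous, since $N\le C_0\|\cdot\|_{\mathcal K}$. By bilinearity, $N(x)=\|x\|_{\kappa_0}$ for finitely supported $x\in V$.

For general $x\in V$, fix a dense sequence in $\mathcal X$. Let $\pi_n$ send each point to the first nearest point among the first $n$ terms, and let $x_n$ be the image of $x$ under $\pi_n$. Uniformly over $\kappa\in\mathcal K\cup\{\kappa_0\}$,
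$$
\|x-x_n\|_\kappa\le\max\{1,C_0\}\int\|\delta_\xi-\delta_{\pi_n(\xi)}\|_{\mathcal K}\,d|x|(\xi)\longrightarrow0
$$
by equicontinuity and dominated convergence. Hence $N(x)=\|x\|_{\kappa_0}$ on all of $V$. Since $N$ is a norm, $\kappa_0$ is characteristic. ∎

### A.3 Detailed Proofs of Theorem 5

Assume $\rho(F)<\infty$, and keep $N$, $R$ and $L$ from Appendix A.2. The next two lemmas adapt the type and cotype argument of [14, 15] to a score that need not be a norm.

**Lemma 14.** *Let $g_i$ be independent symmetric random variables of variance one. For any list of at most $2^j$ vectors $x_i\in V$,*
$$
L^{-j}\sum_iN(x_i)^2\le E\,N\Big(\sum_ig_ix_i\Big)^2\le L^j\sum_iN(x_i)^2 .
$$

*Proof.* The case $j=0$ is homogeneity. For $j\ge1$, split the random sum as $X+Y$, with at most $2^{j-1}$ terms in each part. The vectors $X+Y$ and $X-Y$ have the same law. By Eqn. (4), $E\,N(X+Y)^2$ is within a factor $L$ of $E\,N(X)^2+E\,N(Y)^2$. Apply induction. ∎

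**Lemma 15.** *Let $q:V\to\mathbb R^n$ satisfy $q(tx)=t^2q(x)$. Consider the following system in $w\in\mathbb R^n$, with or without the additional constraint $w\ge0$:*
$$
N(x)^2\le w\cdot q(x)\le CN(x)^2\qquad\text{for all }x\in V. \tag{5}
$$
*Suppose it has no solution, and some finite subsystem has a bounded solution set. Then there are lists $(x_i)$ and $(y_i)$ of nonzero vectors, with at most $n+1$ vectors in total, such that*
$$
\sum_iN(x_i)^2>C\sum_iN(y_i)^2\qquad\text{and}\qquad\sum_iq(x_i)=\sum_iq(y_i).
$$
*If $w\ge0$ is imposed, the equality is replaced by a coordinatewise $\le$.*

*Proof.* By compactness, some finite subsystem is infeasible. By Helly's theorem, at most $n+1$ of its linear inequalities are already infeasible. Farkas' lemma gives nonnegative multipliers under which the coefficients of $w$ cancel and the constants give a contradiction. Absorb the square roots of these multipliers into the vectors, and discard zero vectors. ∎

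We now prove Theorem 5.

*Proof.* Apply Eqn. (2) to the three comparisons in Eqn. (1) and multiply. This gives $\lambda\le D$, so $\rho(F)\le\Delta(F)$. The upper bound is trivial if $\rho(F)=\infty$.

Otherwise, identify $V$ with $\mathbb R^{k-1}$ and let $q(x)=xx^\top$. This takes values in the symmetric matrices, a space of dimension $n=k(k-1)/2$. Put $j=\lceil\log_2n\rceil\le2\log_2k$ and $C=L^{2j}$. The constraints for the basis vectors and their pairwise sums have a bounded solution set.

Suppose that Eqn. (5) is infeasible, and take the lists from Lemma 15. The strict inequality makes the first list nonempty, and the identity $\sum x_ix_i^\top=\sum y_iy_i^\top$ then makes the second nonempty. Each list thus has at most $n\le2^j$ vectors.

For standard Gaussian $g_i$, the sums $\sum g_ix_i$ and $\sum g_iy_i$ have the same covariance, and hence the same law. Lemma 14 gives $\sum N(x_i)^2\le L^{2j}\sum N(y_i)^2$, a contradiction.

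So Eqn. (5) has a solution. By Lemma 13, some kernel satisfies $N\le\|\cdot\|_{\kappa_0}\le L^jN$. If $x\preceq y$, then
$$
\|x\|_{\kappa_0}\le L^jN(x)\le L^jR\,N(y)\le\rho(F)^{3+18j}\|y\|_{\kappa_0}.
$$
Finally, $3+18j\le38\log_2k$ for $k\ge3$. ∎

### A.4 Detailed Proofs of Theorem 6

We use the following case of Lewis's theorem [13]. For $1<p<2$, every two-dimensional subspace of $\ell_p$ has a Euclidean norm with $|z|\le|z|_p\le2^{1/p-1/2}|z|$.

*Proof.* Let $1/p=1/2+\theta$ and $c=4^\theta$. Let $\mathcal K$ consist of the positive definite $k\times k$ matrices $\kappa$ with $z^\top\kappa z\le|z|_p^2$ for all $z\in\mathbb R^k$. These kernels are uniformly bounded and characteristic.

If $f$ has norm at most $1$ in the dual of $\ell_p^k$, then $(1-\eta)ff^\top+\eta I\in\mathcal K$ for $0<\eta<1$. So $ff^\top$ lies in the closure of $\mathcal K$.

We claim that
$$
x\preceq y\quad\Longrightarrow\quad|x|_p\le c|y|_p. \tag{6}
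$$
Take a plane containing $x$ and $y$, with a Euclidean norm such that $|z|\le|z|_p\le\sqrt c\,|z|$. In orthonormal coordinates, $yy^\top-xx^\top$ has eigenvalues $\lambda_+\ge0\ge-\lambda_-$. They satisfy $\lambda_+\le|y|^2$ and $\lambda_+-\lambda_-=|y|^2-|x|^2$.

On this plane, the quadratic form of each kernel lies between $0$ and $cI$. Therefore
$$
\sup_\kappa\big(\|y\|_\kappa^2-\|x\|_\kappa^2\big)\le c\lambda_+ .
$$
A unit eigenvector for $-\lambda_-$ defines a functional on the plane whose norm with respect to $|\cdot|_p$ is at most $1$. Extending it to a functional $f$ on $\ell_p^k$ by Hahn–Banach, and using $ff^\top$, gives
$$
\sup_\kappa\big(\|x\|_\kappa^2-\|y\|_\kappa^2\big)\ge\lambda_- .
$$
Thus $x\preceq y$ implies $\lambda_-\le c\lambda_+$, and so $|x|^2\le|y|^2+(c-1)\lambda_+\le c|y|^2$. This proves Eqn. (6). Multiplying around a cycle gives $\rho(F_{\rm AMD})\le c$.

Now suppose that $\kappa_0$ and $D$ satisfy Eqn. (2). For nonzero $x,y$ and $t>c|x|_p/|y|_p$, Eqn. (6) excludes $ty\preceq x$. Hence $x\prec ty$. Applying Eqn. (2) and letting $t$ decrease gives
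$$
\frac{\|x\|_{\kappa_0}}{|x|_p}\le cD\,\frac{\|y\|_{\kappa_0}}{|y|_p}. \tag{7}
$$

Choose $n=\lfloor k/2\rfloor$ disjointly supported vectors $v_i\in V$ with $|v_i|_p=1$, and let $x$ be one with the largest $\kappa_0$-norm. Averaging over signs gives some $y=\sum\pm v_i$ with $\|y\|_{\kappa_0}\le\sqrt n\,\|x\|_{\kappa_0}$. Since $|y|_p=n^{1/p}$, Eqn. (7) yields
$$
D\ge(n/4)^\theta\ge(k/9)^\theta>1.
$$
Theorem 5 then forces $\rho(F_{\rm AMD})>1$. The last inequality of the theorem follows from $\rho(F_{\rm AMD})\le4^\theta$. ∎

### A.5 Detailed Proofs of Theorem 7

*Proof.* Let $q(x)=(\|x\|_\kappa^2)_{\kappa\in\mathcal K}$, $j=\lceil\log_2n\rceil$ and $C=R^2L^{2j}$. Since $F$ depends only on the gaps, the construction in Lemma 11 makes $N(x)$ a function of $q(x)$. In particular, translating a measure does not change its score.

Consider Eqn. (5) with $w\ge0$. Together with $w\ge0$, the upper constraint for any one nonzero $x$ defines a bounded set. If the system is infeasible, Lemma 15 gives lists with
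$$
\sum q(x_i)\le\sum q(y_i)\qquad\text{and}\qquad\sum N(x_i)^2>C\sum N(y_i)^2 .
$$
Both lists are nonempty, so each has at most $n$ members.

Translate the $i$-th member of each list by $iT$ along a fixed axis. As $T\to\infty$, all cross inner products within each list tend to zero by dominated convergence. Fix $\eta>0$. For large $T$, any two signed sums $X=\sum\pm x_i$ and $Y=\sum\pm y_i$ of the translated measures satisfy
$$
\|X\|_\kappa<(1+\eta)\|Y\|_\kappa\qquad\text{for all }\kappa\in\mathcal K.
$$
Thus $X\prec(1+\eta)Y$, and $N(X)\le(1+\eta)RN(Y)$. Square this, average over the signs using Lemma 14, and let $\eta\to0$. We obtain $\sum N(x_i)^2\le C\sum N(y_i)^2$, a contradiction.

A solution $w$ therefore exists. The kernel $\kappa_0=\sum w_\kappa\kappa$ satisfies $N\le\|\cdot\|_{\kappa_0}\le RL^jN$. By Eqn. (3), it satisfies Eqn. (2) with $D=R^2L^j=\rho(F)^{6+18j}$. Normalizing $w$ does not affect Eqn. (2). ∎

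### A.6 Detailed Proofs of Theorem 8

*Proof.* If $|S|\le2$, AMD is the rule of the average kernel and has no cycle. It remains to realize all tournaments, since these include the three-cycle.

Let $\mathcal C$ be the set of functions $u\mapsto\|x\|_{\kappa_u}^2$, where $x\in V$ is supported on finitely many rational points of one coordinate axis. We claim that $\mathcal C$ is a convex cone. It is clearly closed under nonnegative scaling.

Any two such measures $x,y$ lie on a common grid $h\mathbb Z$. On this grid,
$$
\|x\|_{\kappa_u}^2=\sum_\ell\Big(\sum_ix_ix_{i+\ell}\Big)e^{-u|h\ell|^r},
$$
and the inner sums are the Fourier coefficients of $|\hat x|^2$. The Fejér–Riesz theorem states that a nonnegative even trigonometric polynomial equals $|\hat z|^2$ for a real, finitely supported sequence $z$. Apply it to $|\hat x|^2+|\hat y|^2$. Then $\hat z(0)=0$, so $z\in V$, and $\|z\|_{\kappa_u}^2=\|x\|_{\kappa_u}^2+\|y\|_{\kappa_u}^2$ for every $u$. This proves the claim.

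The cone contains $1-e^{-uh^r}$ for every rational $h>0$. The uniform closure of the vector space $\mathcal C-\mathcal C$ therefore contains $1-e^{-\ell u}$ for all integers $\ell\ge1$. By Weierstrass's theorem in the variable $e^{-u}$, it contains every continuous function with compact support in $(0,\infty)$.

Choose distinct $u_1,\dots,u_n\in S$. Choose continuous functions $0\le\psi_i\le1$ with disjoint compact supports and $\psi_i(u_i)=1$. Given a tournament, put
$$
g_i=3\psi_i+\sum_{\ell\text{ beats }i}\psi_\ell .
$$
If $i$ beats $j$, then $g_j-g_i$ has coefficient $3$ on $\psi_j$, coefficient $-2$ on $\psi_i$, and all other coefficients in $[-1,1]$. Its supremum over $S$ is $3$ and its infimum is $-2$.

Approximate each $g_i$ uniformly within $1/5$ by $c_i-c_i'$, where $c_i,c_i'\in\mathcal C$. Choose $x_i$ with
$$
\|x_i\|_{\kappa_u}^2=c_i(u)+\sum_{\ell\ne i}c_\ell'(u).
$$
Then $\|x_j\|_{\kappa_u}^2-\|x_i\|_{\kappa_u}^2$ is uniformly within $2/5$ of $g_j-g_i$. If $i$ beats $j$, its supremum plus its infimum is at least $1/5$. Hence $x_i\prec x_j$. ∎

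### A.7 Detailed Proofs of Theorem 9

*Proof.* Indices are taken modulo $3$. Suppose Eqn. (1) holds with $\mu=\lambda^2>1$. Define
$$
G_i(\kappa)=\|x_{i+1}\|_\kappa^2-\mu\|x_i\|_\kappa^2,\qquad M_i=\sup_\kappa G_i(\kappa).
$$
The comparison $\lambda x_i\preceq x_{i+1}$ says that $|G_i|\le M_i$ on $\mathcal K$. Relabel cyclically so that $M_1$ is the largest. We have the identity
$$
\mu^2G_1+\mu G_2+G_3=(1-\mu^3)\|x_1\|_\kappa^2<0 .
$$
It shows that the $G_i$ do not all vanish, so $M_1>0$. It also gives $\mu^2G_1\le\mu M_2+M_3\le(\mu+1)M_1$. Taking the supremum yields $\mu^2\le\mu+1$, that is, $\mu\le\gamma$.

For the lower bound, let $z$ be a multiple of the difference of two distinct atomless distributions, and put $\psi(u)=\|z\|_{\kappa_u}^2$. By dominated convergence, $\psi(u)\to0$ as $u\to0$, because $z$ has mass zero. Likewise $\psi(u)\to0$ as $u\to\infty$, because $z$ has no atoms. Scale $z$ so that $\sup\psi=1$.

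For $\ell=0,1,2$, dilate $z$ by the factor $T^{\ell/r}$ to obtain $z_\ell$. Then $\|z_\ell\|_{\kappa_u}^2=\psi(T^\ell u)$. For any $\eta>0$ and all large $T$, at most one of these three functions exceeds $\eta$ at any given $u$. By Cauchy–Schwarz, the cross inner products tend to zero uniformly in $u$.

Let $(c_0,c_1,c_2)=(0,1,1/\gamma)$ and $x_i=\sum_\ell\sqrt{c_{i+\ell}}\,z_\ell$. Fix $1\le\mu<\gamma$. As $T\to\infty$,
$$
G_i(\kappa_u)=\sum_\ell(c_{i+\ell+1}-\mu c_{i+\ell})\,\psi(T^\ell u)+o(1)
$$
uniformly in $u$. The three coefficients are $1$, $1/\gamma-\mu$ and $-\mu/\gamma$, in some order. Since $\gamma-1/\gamma=1$, the last two lie in $(-1,0)$.

Thus $\sup G_i+\inf G_i>0$ for every $i$ when $T$ is large. Eqn. (1) then holds strictly with $\lambda=\sqrt\mu$. Let $\mu\uparrow\gamma$. ∎

### A.8 Detailed Proofs of Lemma 10

*Proof.* Put $M=\sup_\kappa d^\kappa$. By assumption, $\inf_\kappa d^\kappa>-M$, and so $M>0$. Uniform convergence and approximate maximization give $|d^{\kappa_m}|\to M$ in probability for the selected kernel $\kappa_m$. Hence $d^{\kappa_m}\to M$, and Phase I returns $1$ with probability tending to $1$.

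Given the training data, the Phase II statistic is an unbiased $U$-statistic with uniformly bounded terms $h_{ij}$. Its variance is $O(1/m)$, so it also tends to $M$ in probability.

Each bootstrap statistic in [6] has the form
$$
\frac1{2m(m-1)}\sum_{i\ne j}\Big(\frac{e_ie_j}{\bar e^{\,2}}-1\Big)h_{ij},
$$
where the $e_i$ are independent standard exponential variables with average $\bar e$. Replacing $\bar e$ by $1$ changes this by $o_P(1)$. The resulting sum has conditional mean zero and variance $O(1/m)$, because terms with disjoint index pairs are uncorrelated. The threshold is one of finitely many such statistics, so it tends to zero in probability. ∎

## B Relevant Work

Relative tests with a fixed kernel [2], including those for several candidates [3], target a ranking by construction. The AMD test [6] selects the kernel and the direction for each pair. Its authors prove a triangle inequality for the magnitude of AMD, whereas our results concern its sign.

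Arrow's theorem has been applied to multi-task benchmarks [19], and domain restrictions that avoid it are studied in [8]. The closest result in spirit is the characterization of utilitarian aggregation when only utility differences are used [20], which assumes an unrestricted domain of utilities. Theorem 3 instead holds for one given kernel family. Quantitative Arrow theorems such as [21] bound the probability of a cycle under random preferences, while Theorems 5–7 bound its margin. Theorem 8 is an analogue of McGarvey's theorem for majority voting [22].

Ficken [9] and James [10] characterize inner product spaces among normed spaces by requiring that $\|a+b\|=\|a-b\|$ be preserved under rescaling $b$. Chew, Epstein and Segal [11] derive quadratic utility from the related axiom of mixture symmetry. The passage from a transitive rule to a quadratic score in Theorem 3 is a variant of these results. They start from a norm or a transitive preference, and neither is available in Theorem 5.

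Lemma 12 uses the inertia ellipsoid to control approximate symmetries, a device used for convex bodies in [17, 18]. Lemmas 14 and 15 follow the method of Kwapień [14] and its finite-dimensional form [15]. Applied to an $n$-dimensional normed space satisfying Eqn. (4), they bound its Banach–Mazur distance to Euclidean space by $L^{\lceil\log_2(n(n+1)/2)\rceil}$. This gives the logarithmic dependence on $n$ that Passer [16] asked about, in place of his quadratic one, although that consequence needs only the classical method.
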